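\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Claim}[Thm]{Claim}
\newtheorem{lemma}[Thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Osc}{Osc}
\DeclareMathOperator{\TV}{TV}

\begin{document}
\title[Lyapunov spectra with rare migration]{The Lyapunov spectrum of large
networks with rare migration or diapause}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A population spread over $d$ statistically identical sites, linked by migration at rate
$\epsilon$, is described by a product of random matrices whose $d$ Lyapunov exponents all
equal one number $\mu$ when $\epsilon=0$. The same products, with entries of both signs, are
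the tangent maps of coupled map lattices. We determine how the whole spectrum opens as
$\epsilon$ leaves $0$, uniformly in the number of sites. We assume that the log growth rates
have an exponential moment and a H\"older continuous distribution function, and that they are
independent or are driven by weakly interacting Markov chains with transition densities
bounded above and below. This includes coupled logistic maps with Gaussian noise modulo~1 of
any fixed positive variance.

On undirected networks of bounded degree the $k$-th exponent is
$\mu+\sigma^2\gamma_k/\log\epsilon^{-1}$, with an absolute error whose average over $k$ is
$o(1/\log\epsilon^{-1})$, uniformly in the network. Here $\sigma^2$ is the asymptotic variance
at one site, and $\gamma_k$ depends only on the network. The rescaled spectrum has a universal
limit along every locally convergent sequence of such networks, with no relation required
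between $\epsilon\downarrow0$ and the size. On lattice boxes and tori the extreme exponents
converge to its edges. On the one-way cycle, which describes diapause, we show that
$\gamma_k=(d+1-2k)/d$ and that the error is uniform in both $d$ and $k$.
\end{abstract}
\maketitle

\section{Introduction}
\subsection{Biological motivation}
When conditions vary from year to year, a population can gain by sending a few individuals to
other sites, or by letting a few delay their development \cite{Coh66}. Steinsaltz and
Tuljapurkar \cite{ST15,ST18} showed that this gain can be very large compared with the number
of individuals involved. If two sites share the best mean growth rate and do not fluctuate in
unison, migration at rate $\epsilon$ raises the long-run growth rate by an amount of order
$1/\log\epsilon^{-1}$. Such a tie is automatic for the cohorts of a life cycle of fixed length.

The long-run growth rate is the largest Lyapunov exponent of a random matrix product. The
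others govern how quickly the population forgets its initial distribution among sites or ages
\cite{Tul90}. For a large landscape one would like to know all of them, without having to take
$\epsilon$ small in terms of the number of sites.

The same question arises in the study of extended chaotic systems, where Ruelle \cite{Rue82}
raised the problem of the large-volume distribution of exponents. Daido \cite{Dai84}
discovered the $1/\log\epsilon^{-1}$ law for a pair of weakly coupled chaotic maps. For lattices
the largest exponent has been studied by simulation and by tree approximations
\cite{LPR92,CP97}; the approximation in \cite{CP97} suggests an additional factor
$\log\log\epsilon^{-1}$.

The rigorous sharp results closest to ours are of two kinds. For two sites, following Derrida
and Hilhorst \cite{DH83}, the asymptotics are found in \cite{GG21,CGGH25,DSS24}. For the
parabolic Anderson model on $\Z^r$ with white noise, Carmona, Koralov and Molchanov
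\cite{CKM01} and Cranston, Mountford and Shiga \cite{CMS02} found the asymptotic growth rate of
the positive solution, by optimising a single path in a Brownian environment. We know of no
earlier theorem for the rest of the spectrum of a large system.

The obstacle is cancellation. The sum of the first $k$ exponents is the growth rate of a
determinant, which is a signed sum over families of $k$ lineages. Both signs occur as soon as
lineages can pass one another, even if all matrix entries are positive. In a large network any
unlikely local coincidence happens somewhere, so it is not enough to show that cancellation is
improbable on each fixed network.

Here we show that the total effect of cancellation is negligible, whatever the size of the
network. We prescribe, at a sparse set of points in space and time, whether a lineage is
present. This changes little in the logarithm of the determinant in the direction we need, and
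it leaves a determinant that can be estimated directly. The spectrum is thereby reduced to an
optimisation problem for many paths. We prove that this problem is local on undirected
networks, and we solve it on the cycle.

\subsection{The mathematical problem: Migration}
The \emph{migration graph}, or network, $\M$ is a directed graph without loops on $d$ sites. We
call it \emph{undirected} if the reverse of every edge is an edge. The \emph{one-way cycle} has
sites $\Z/d\Z$, $d\ge2$, and edges $i\to i+1$.

Let $D_t$ be diagonal with entries $\xi_t(i)$, and put $X_t(i):=\log|\xi_t(i)|$. Let $A_t$ be
i.i.d.\ real $d\times d$ matrices, independent of the environment that generates the $D_t$.
Their off-diagonal entries are migration rates, and their diagonal entries represent the loss
of emigrants and any penalty. As in \cite{ST18}, migration precedes growth:
$$
G_t:=I+\epsilon A_t,\qquad R_n:=D_nG_n\cdots D_1G_1 .
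$$
The Lyapunov exponents $\lambda_1\ge\dots\ge\lambda_d$ are defined by
$$
\Lambda_k:=\lambda_1+\dots+\lambda_k=\lim_{n\to\infty}n^{-1}\log\|\wedge^kR_n\|,
\qquad \Lambda_0:=0 .
$$
Under the assumptions below the limit is deterministic, and holds almost surely and in $L^1$.
In the population model $\lambda_1$ is the stochastic growth rate $a(\epsilon)$ of \cite{ST15}.

\subsection{Some basic assumptions}
We fix a number $K\ge2$, a measurable function $g:[0,1]\to\R$, and a transition density
$\varphi(x,y)$ on $[0,1]$ with values in $[1/K,K]$.
\begin{enumerate}
\item[(A1)] All in-degrees and out-degrees of $\M$ are at most $K$, and $|A_t(i,j)|\le K$. For
$i\ne j$ we have $|A_t(i,j)|\ge1/K$ if $j\to i$ is an edge, and $A_t(i,j)=0$ otherwise.
\item[(A2)] $\xi_t(i)=g(x_t(i))$, where $x_t$ is a stationary Markov chain on $[0,1]^d$. Given
$x_{t-1}=x$, the coordinates of $x_t$ are independent, with densities $\varphi_i(x,\cdot)$ taking
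values in $[1/K,K]$. The density $\varphi_i$ depends only on $x(i)$ and the $x(j)$ with
$j\to i$, and $|\varphi_i(x,y)-\varphi(x(i),y)|\le K\epsilon$.
\item[(A3)] If $U$ is uniform on $[0,1]$, then $Y=\log|g(U)|$ satisfies $\E\,\e^{|Y|/K}\le K$,
and $\P\{Y\in J\}\le K|J|^{1/K}$ for every interval $J$.
\end{enumerate}
No signs are prescribed. The case $\varphi_i=\varphi=1$ is that of i.i.d.\ growth rates, which
may for example be lognormal or gamma distributed.

We write $\mu$ and $\sigma^2$ for the mean and asymptotic variance of $\log|g|$ along the
stationary $\varphi$-chain. We will see that $\sigma^2>0$. Throughout,
$$
L:=\log\epsilon^{-1},\qquad \ell_k:=\frac{L}{\sigma^2}(\lambda_k-\mu).
$$
An estimate is \emph{uniform} if it depends on the model only through $(K,g,\varphi)$. In
particular it does not depend on $d$.

\subsection{Variation of the mathematical problem: Diapause}\label{sec:diapause}
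Let $\mathsf S$ be the Leslie matrix of a life cycle with $d$ stages that reproduces only at the
last stage. It has $d$ positive entries, the survival rates and the fecundity, whose geometric
mean $\bar s$ we suppose to lie in $[1/K,K]$. If every stage may be delayed at rate $\epsilon$,
with a penalty $\Delta\in[0,K]$, the yearly matrix is
\begin{equation}\label{E:leslie}
D_t\bigl((1-\epsilon\Delta)\mathsf S+\epsilon I\bigr).
\end{equation}
We take the $\xi_t(i)$ to be positive and i.i.d., satisfying (A3). A fixed diagonal conjugation
replaces $\mathsf S$ by $\bar s\,\mathsf C$, where $\mathsf C$ is the cyclic shift. We then label
individuals by cohort, multiplying by $\mathsf C^{-t}$ on the left and $\mathsf C^{t-1}$ on the
right. This permutes the entries of $D_t$ and yields $\bar s$ times the migration model on the
one-way cycle, with $A_t=\bar s^{-1}\mathsf C^{-1}-\Delta I$.

\subsection{Variation of the mathematical problem: Coupled maps}
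Let $f$ be real analytic on $[0,1]$ and not affine, such as $f(x)=4x(1-x)$. Let $A$ be a fixed
matrix satisfying (A1), such as the graph Laplacian. Consider
$$
x_{t+1}=(I+\epsilon A)f(x_t)+\zeta_{t+1}\pmod 1,
$$
where $f$ acts on each coordinate, and the $\zeta_t(i)$ are i.i.d.\ with a fixed positive
Lipschitz density on the circle. The tangent map is $(I+\epsilon A)D_t$ with $g=f'$, and the
order of the two factors does not affect the exponents. Assumption (A2) is immediate.
Assumption (A3) holds because $f'$ is bounded and, being analytic and nonconstant, lies in any
interval $J$ on a set of measure at most $C|J|^{c}$, for some $c>0$.

\subsection{Itineraries and flows}
The limiting constants come from the following problem. Place $k$ tokens on distinct sites. A
\emph{move} takes one token along an edge to an empty site. An \emph{itinerary} $\eta$ on $[0,T]$
is an initial set together with a finite sequence of moves, at nondecreasing times. We write
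$\eta_t(i)\in\{0,1\}$ for the occupation of site $i$, $|\eta|$ for the number of moves, and
$\#\eta=k$. With independent standard Brownian motions $B_i$, define
$$
\pair{\eta}{B}:=\sum_i\int_0^T\eta_t(i)\,\dd B_i(t),\qquad
\Gamma_k:=\lim_{T\to\infty}\frac1T\,\E\sup_{\#\eta=k}\bigl(\pair{\eta}{B}-|\eta|\bigr),
$$
and $\gamma_k=\gamma_k(\M):=\Gamma_k-\Gamma_{k-1}$. The itinerary is chosen with knowledge of
all of $B$, and integrals are taken pathwise. Clearly $\Gamma_0=\Gamma_d=0$. Following the empty
sites in place of the tokens shows that $\Gamma_{d-k}$ equals $\Gamma_k$ for the reversed network.

It is convenient to let $k$ vary and to charge a price $p\in\R$ per token per unit time. The
\emph{score} of $\eta$ is $\pair{\eta}{B}-|\eta|-pT\#\eta$, and we put
$$
\Pi(p):=\max_{0\le k\le d}(\Gamma_k-pk).
$$

A matrix product carries at most one lineage across an edge in one step, so we also need a
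version with limited capacity. A \emph{flow of capacity $F$} consists of Lipschitz functions
$\rho_t(i)\in[0,1]$ and currents $j_t(e)\in[0,F]$ on the edges, such that $\dd\rho_t(i)/\dd t$ is
the net current into $i$. Its score is defined in the same way, with
$|\rho|:=\sum_e\int_0^Tj_t(e)\,\dd t$ and $\#\rho:=\sum_i\rho_t(i)$. Let $\Pi_F(p)$ be the limit
of $T^{-1}$ times the expected supremum of the scores of these flows. By subadditivity, the
limits defining $\Gamma_k$ and $\Pi_F$ exist and are also infima over $T$.

\subsection{Main results}
Assumptions (A1)--(A3) are in force in all the statements.

\subsubsection{Undirected networks}
\begin{Thm}\label{T:uniform}
If $\M$ is undirected or a one-way cycle, then $\gamma_1\ge\dots\ge\gamma_d$. Uniformly over all
such networks, as $\epsilon\downarrow0$,
\begin{equation}\label{E:main}
\frac1d\sum_{k=1}^d|\ell_k-\gamma_k(\M)|\longrightarrow0 .
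\end{equation}
\end{Thm}

Thus the migration rates, their signs, the penalty, and all features of the environment other
than $\mu$ and $\sigma^2$ disappear from the leading term.

\subsubsection{Large networks}
A sequence of networks \emph{converges locally} \cite{BS01} if, for each radius, the distribution
of the isomorphism type of the ball around a uniformly chosen site converges.

\begin{Thm}\label{T:large}
Let $\M$ run through a locally convergent sequence of undirected networks, while
$\epsilon\downarrow0$ at any rate. Then $d^{-1}\sum_k\delta_{\ell_k}$ converges weakly to a
symmetric, compactly supported law $\nu$ that depends only on the local limit.

Nearest-neighbour boxes $\{1,\dots,N\}^r$ and tori $(\Z/N\Z)^r$, with $N\to\infty$, have the same
limit $\nu_r$, and $\int x_+\,\nu_r(\dd x)\ge1/4$. For these networks $\ell_1$ and $\ell_d$ converge
to the largest and smallest points of the support of $\nu_r$.
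\end{Thm}

The first part applies also to random regular graphs. The second part shows that on a lattice a
positive fraction of the exponents moves by order $1/L$ in each direction. None moves further,
so these models have no additional factor $\log\log\epsilon^{-1}$.

\subsubsection{Rare diapause}
\begin{Thm}\label{T:cycle}
On the one-way cycle $\Gamma_k=k(d-k)/d$. Uniformly in $d\ge2$, as $\epsilon\downarrow0$,
$$
\max_{1\le k\le d}\Bigl|\ell_k-\frac{d+1-2k}{d}\Bigr|\longrightarrow0 .
$$
\end{Thm}

A long ring of noisy maps with weak one-way coupling therefore has its rescaled exponents
spread evenly over $[-1,1]$. Section \ref{sec:diapause} gives at once:

\begin{Cor}\label{C:diapause}
The exponents of the diapause model \eqref{E:leslie} are
$$
\lambda_k=\log\bar s+\mu+\frac{\sigma^2}{\log\epsilon^{-1}}\Bigl(\frac{d+1-2k}{d}+o(1)\Bigr),
$$
uniformly in $d$ and $k$. In particular $a(\epsilon)-a(0)\sim(1-1/d)\sigma^2/\log\epsilon^{-1}$,
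and for each fixed $d$ we have $\lambda_1-\lambda_2\sim2\sigma^2/(d\log\epsilon^{-1})$.
\end{Cor}

\subsubsection{Arbitrary networks}
These results rest on the following bounds.

\begin{Thm}\label{T:bounds}
Uniformly over all directed networks and all $k$, as $\epsilon\downarrow0$,
\begin{equation}\label{E:upper}
\ell_1+\dots+\ell_k\le\Gamma_k+o(1)\,d,\qquad
\ell_1\le\gamma_1+o(1),\qquad \ell_d\ge\gamma_d-o(1).
\end{equation}
For each fixed $F$ and $p$, with the same uniformity,
\begin{equation}\label{E:lower}
\sum_{k=1}^d(\ell_k-p)_+\ge\Pi_F(p)-o(1)\,d .
\end{equation}
\end{Thm}

We do not claim that the bounds match uniformly over all directed networks, and we have no
formula for $\nu_r$. The proof of \eqref{E:lower} uses the continuity in (A3), so growth rates
with atoms, and coupled maps without noise, are not covered.

\section{Approximation of itineraries}\label{sec:itin}
From now on $C$ denotes a constant that may change from line to line. It may depend on
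$(K,g,\varphi)$ and $p$, but not on the network, the time horizon or $\epsilon$.

We use Gaussian concentration in the following form \cite[Chapter~5]{BLM13}. If $V$ is the finite
supremum of a separable Gaussian process, with arbitrary means and variances at most $v$, then
\begin{equation}\label{E:conc}
\E\,\e^{s(V-\E V)}\le\e^{s^2v/2}\qquad(s\in\R).
\end{equation}

\subsection{Two basic estimates}
For $f=(f_t(i))$ let $\|f\|:=\sum_i\int_0^T|f_t(i)|\,\dd t$, and let $\TV(f)$ be the sum over
sites of the total variation in time.

\begin{lemma}\label{L:holder}
For $T\ge1$ there is a random variable $H$ with $\E H\le CdT$ such that, for every $f$ of bounded
variation with values in $[-1,1]$,
$$
|\pair fB|\le H^{1/6}\,\|f\|^{1/6}\,\bigl(\TV(f)+dT\bigr)^{2/3}.
$$
\end{lemma}

\begin{proof}
Divide $[0,T]$ into $\lceil T\rceil$ equal intervals. Fix one of them and one site. Let $a\le1$
and $v$ be the $L^1$ norm and the variation of $f$ there, and $H_0$ the $\frac13$-H\"older constant
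of $B$. For almost every $u\in(0,1)$ the sets $\{f>u\}$ and $\{f<-u\}$ together consist of a finite
number $N_u$ of intervals, of total length $a_u$, with $\int N_u\,\dd u\le v+1$ and
$\int a_u\,\dd u=a$. The contribution to $|\pair fB|$ is at most
$$
H_0\int_0^1N_u^{2/3}a_u^{1/3}\,\dd u\le H_0(v+1)^{2/3}a^{1/6}.
$$
Sum by H\"older's inequality, taking for $H$ a constant multiple of $\sum H_0^6$.
\end{proof}

By H\"older's inequality again, for random $f$ the bound holds with $|\pair fB|$, $H$, $\|f\|$ and
$\TV(f)$ replaced by their expectations. Since $\TV(\eta)\le2|\eta|$, the lemma also gives
$\pair\eta B\le\frac12|\eta|+C(H+dT)$. Hence $\Gamma_k\le Cd$, and an itinerary whose score is
within $1$ of the best satisfies
\begin{equation}\label{E:moves}
\E|\eta|\le CdT .
\end{equation}

The next proof adapts the chaining argument of \cite{ST15}.

\begin{lemma}\label{L:one}
On a finite or infinite graph with out-degrees at most $K$, let $V$ be the supremum of
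$\pair\eta B-|\eta|$ for one token started at a given site. Then $\E\,\e^{sV}\le C\e^{CT}$ for
$s=2+\log K$. Consequently $\gamma_1\le C$ and $\gamma_d\ge-C$.
\end{lemma}

\begin{proof}
Fix one of the at most $K^m$ sequences of $m\ge1$ moves. For $0<u\le1$, rounding their times down
to multiples of $u^2T/m$ leaves at most $(C/u^2)^m$ possibilities, and changes $\pair\eta B$ by a
variable of variance at most $2u^2T$. Dudley's entropy bound \cite[Chapter~13]{BLM13} shows that
the supremum of $\pair\eta B$ over the times has mean at most $C\sqrt{mT}$. By \eqref{E:conc},
$$
\E\,\e^{sV}\le\sum_{m\ge0}K^m\exp\bigl\{sC\sqrt{mT}+s^2T/2-sm\bigr\}\le\e^{CT}\sum_{m\ge0}\e^{-m}.
$$
Summing over starting sites and letting $T\to\infty$ bounds $\gamma_1$. Finally
$-\gamma_d=\Gamma_{d-1}$ is $\gamma_1$ for the reversed network.
\end{proof}

\subsection{Limited capacity}
Let $U(T)$ be the supremum of the scores of all itineraries on $[0,T]$, so that
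$\E U(T)\ge T\,\Pi(p)$. In the next lemma we combine concentration with reflection, as is done for
a single path in first-passage percolation \cite{Ale93}.

\begin{lemma}\label{L:capacity}
\textup{(i)} If $\M$ is undirected, then $\E U(T)\le T\,\Pi(p)+2d\sqrt T$.

\textup{(ii)} For every $\delta>0$ there is $F=F(K,p,\delta)$ such that
$\Pi_F(p)\ge\Pi(p)-\delta d$ whenever $\M$ is undirected or a one-way cycle.
\end{lemma}

\begin{proof}
(i) Let $U(I,J)$ be the best score of an itinerary from the set $I$ to the set $J$. There are at
most $4^d$ pairs for which such an itinerary exists, and \eqref{E:conc} holds for each with $v=dT$.
So there is a \emph{deterministic} pair with
$$
\E U(I,J)\ge\E U(T)-\sqrt{2dT\log4^d}\ge\E U(T)-2d\sqrt T .
$$
By time reversal $\E U(J,I)=\E U(I,J)$. Travelling alternately from $I$ to $J$ and from $J$ to $I$,
in successive blocks of length $T$, shows that $T\,\Pi(p)\ge\E U(I,J)$.

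(ii) Suppose first that $\M$ is undirected, and fix $T\ge1$ with $3/\sqrt T\le\delta/3$. Call an
itinerary \emph{tame} if no token makes more than $m_0$ moves. Take $\eta$ within $1$ of the best
score, and delete the tokens that make more than $m_0$ moves. There are at most $|\eta|/m_0$ of
them, so the change $f$ in the occupation has $\|f\|\le T|\eta|/m_0$ and $\TV(f)\le2|\eta|$. By
\eqref{E:moves} and Lemma \ref{L:holder}, the expected loss of score is at most $\delta dT/3$ if
$m_0$ is large enough, independently of $\M$.

Tameness is preserved by time reversal. Applying the argument of (i) to tame itineraries, we get
an itinerary $\eta$ on $[0,\infty)$ that is tame in each block, with expected score at least
$T(\Pi(p)-2\delta d/3)$ per block. In a block, each edge is used at most $m_1:=m_0(K+1)^{m_0}$ times.
Extend $\eta$ to negative times by its initial set, and put
$\rho_t:=w^{-1}\int_0^w\eta_{t-s}\,\dd s$, with $w<1$. This is a flow of capacity $2m_1/w$, with
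$|\rho|\le|\eta|$ and $\#\rho=\#\eta$. Per block we have $\|\rho-\eta\|\le2wKdm_1$ and
$\TV(\rho-\eta)\le4Kdm_1$. By Lemma \ref{L:holder}, a small enough $w$ makes the further loss at
most $\delta d/3$ per unit time.

Now let $\M$ be a one-way cycle, and take $\eta$ within $1$ of the best score on $[0,T]$, with no
moves at time $0$. Let $N_i(t)$ count the moves along $i\to i+1$ up to time $t$, so that
$\eta_t(i)=\eta_0(i)+N_{i-1}(t)-N_i(t)$. Define
$$
N_i'(t):=\inf_{0\le s\le t}\bigl(N_i(s)+F(t-s)\bigr),\qquad
\rho_t(i):=\eta_0(i)+N'_{i-1}(t)-N'_i(t).
$$
The operation $N\mapsto N'$ preserves order and commutes with adding constants, so
$0\le\rho\le1$. The function $N_i'$ is nondecreasing and $F$-Lipschitz, is at most $N_i$, and has
slope $F$ almost everywhere on $\{N_i'<N_i\}$. That set therefore has measure at most $N_i(T)/F$.
Thus $\rho$ is a flow of capacity $F$ with $|\rho|\le|\eta|$, $\|\rho-\eta\|\le2|\eta|/F$ and
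$\TV(\rho-\eta)\le4|\eta|$. Lemma \ref{L:holder} and \eqref{E:moves} give
$\Pi_F(p)\ge\Pi(p)-CdF^{-1/6}$.
\end{proof}

\subsection{Trajectories}
A \emph{path} is a sequence of points $(t,i_t)$, $0\le t\le n$, which at each step either stays at
its site or \emph{hops} along an edge. A \emph{trajectory} is a family of disjoint paths. We write
$I_t$ for its set of sites at time $t$, and $m$ for its number of hops. Given a mesh $\tau$, we
associate with it the function $\eta$ equal to the indicator of $I_t$ on $((t-1)\tau,t\tau]$. This
is the occupation function of an itinerary with at most $m$ moves. Indeed the hops at one step form
cycles, which can be omitted, and chains, which can be executed from the front.

Colour the edges with $\kappa=\kappa(K)$ colours, so that two distinct edges of the same colour
have no common endpoint and no adjacent endpoints. A trajectory is \emph{scheduled} if its hops at
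step $t$ all have colour $t$ modulo $\kappa$. The target of a scheduled hop is empty before the
hop, and its source is empty afterwards.

Trajectories are the integer points of a network flow polytope, with capacity $1$ at each point
$(t,i)$ and free entry and exit at times $0$ and $n$. The same holds for scheduled trajectories,
with the other hops removed. Such polytopes have integer vertices, so a linear function attains
its maximum at a trajectory.

\begin{lemma}\label{L:mesh}
Given $F,p,\delta$ there is $\tau_0>0$, independent of $\M$, such that for $\tau\le\tau_0$ and
$T=n\tau\ge1$,
$$
\E\max_{\textup{scheduled}}\bigl(\pair\eta B-(1+\tau_0)m-pT\#\eta\bigr)\ge T\bigl(\Pi_F(p)-\delta d\bigr).
$$
\end{lemma}

\begin{proof}
Take a flow $\rho$ of capacity $F$ with score arbitrarily close to the best. The flow
$\rho':=(1-2\sqrt\tau)\rho+\sqrt\tau$ has values in $[\sqrt\tau,1-\sqrt\tau]$. Start from $\rho'_0$,
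and whenever the colour of an edge comes up, send along it all the mass that $\rho'$ has sent since
its previous turn. Each transfer is at most $\kappa F\tau$, and the resulting occupations $\rho''$
are within $CF\tau$ of $\rho'$. For small $\tau$ we therefore have a point of the scheduled
polytope. Its total transfer is at most $|\rho|\le KFdT$. Also $|\rho''-\rho|\le2\sqrt\tau$ pointwise,
and $\TV(\rho''-\rho)\le4KFdT$. Lemma \ref{L:holder} and integrality complete the proof.
\end{proof}

\section{Arbitrary networks}
We prove Theorem \ref{T:bounds}. Multiplying $g$ by a constant, we assume $\mu=0$. We take
$\epsilon$ below a uniform threshold, and write
$$
S_i(t):=\sum_{s=1}^tX_s(i),\qquad h:=L^{17/18}.
$$
For a trajectory, $\pair\eta S=\sum_{t=1}^n\sum_{i\in I_t}X_t(i)$.

\subsection{Comparison with Brownian motion}
For a sequence $Z(0),\dots,Z(n)$ define
$$
\Osc_h(Z):=\max\sum_a\bigl(|Z(t_a)-Z(s_a)|-h\bigr),
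$$
where the maximum is over collections of disjoint integer intervals $(s_a,t_a]$, including the empty
one. A trajectory occupies sites during at most $m+d$ maximal intervals, so
\begin{equation}\label{E:osc}
|\pair\eta Z|\le\sum_i\Osc_h(Z_i)+h(m+d).
\end{equation}
A \emph{walk} $\pi$ is a single token which at each of the times $1,\dots,n$ takes any finite number
of steps, each either null or along an edge. With $|\pi|$ the total number of steps, for small $u>0$,
\begin{equation}\label{E:walks}
\sum_\pi u^{|\pi|}\le d\,\bigl(1-(K+1)u\bigr)^{-n}.
\end{equation}

\begin{lemma}\label{L:couple}
We have $\sigma^2>0$. On an enlarged probability space there are independent standard Brownian
motions $W_i$ such that $E_i:=S_i-\sigma W_i$ satisfies, for either sign,
\begin{align}
\E\Osc_h(E_i)&\le CnL^{-19/18},\label{E:site}\\
\E\sup_\pi\bigl(\pm\pair\pi E-h|\pi|\bigr)&\le CnL^{-19/18}+L(C+\log d).\label{E:path}
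\end{align}
The second bound holds also for walks on the reversed network.
\end{lemma}

\begin{proof}
Let $\mathcal P$ be the transition operator of $\varphi$. By (A3) and the bounds on $\varphi$, the
function $\chi:=\sum_{s\ge1}\mathcal P^s\log|g|$ is bounded. Along a $\varphi$-chain $x'$ the
variables $\log|g(x'_t)|+\chi(x'_t)-\chi(x'_{t-1})$ are martingale differences, with bounded
conditional fourth moments. Their conditional variance $v(x'_{t-1})$ has stationary mean $\sigma^2$.
If $\sigma^2=0$, positivity of $\varphi$ would force $\chi$, and then $\log|g|$, to be almost
everywhere constant, contrary to (A3).

Put $b:=\lfloor L^{1/3}\rfloor$, and let $Y'$ be the sum of $b$ of these differences, from any initial
state. Skorokhod embedding, applied conditionally at each step, represents $Y'$ as a Brownian motion
stopped at $\theta=\theta_1+\dots+\theta_b$. Here $\theta_t$ has conditional mean $v(x'_{t-1})$ and
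bounded conditional second moment. Since the chain mixes exponentially,
$\E(\theta-\sigma^2b)^2\le Cb$. So $Y'$ can be coupled with an $N(0,\sigma^2b)$ variable with mean
square error $\E|\theta-\sigma^2b|\le C\sqrt b$.

Divide time into blocks of length $b$, and let $\F$ be the whole past at the start of a block. During
the block run $\varphi$-chains $x'(i)$, started from the current values of $x(i)$. At each step couple
$x'_t(i)$ maximally with $x_t(i)$, independently over sites given the past. Given $\F$ the chains
$x'(i)$ are independent, and each agrees with $x(i)$ throughout the block with probability at least
$1-K\epsilon b$. Generate the increment of $\sigma W_i$ from $x'(i)$ by the coupling above, and fill in
with independent Brownian bridges. The $W_i$ are then independent Brownian motions.

Write the increment of $E_i$ over the block as $e+\chi(x_{\rm start}(i))-\chi(x_{\rm end}(i))$. By
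construction and (A3),
$$
|\E[e\mid\F]|\le\epsilon^{1/5},\qquad \E[e^2\mid\F]\le C\sqrt b,\qquad
\E[\e^{|e|/Cb}\mid\F]\le C.
$$
With $\beta:=L^{-8/9}$ we have $\beta^3b^3\le\beta^2\sqrt b$, so Taylor expansion gives
$\E[\e^{\pm\beta e}\mid\F]\le\exp\{C\beta^2\sqrt b\}$.

Now fix $m$ disjoint time intervals, and assign a site and a sign to each. Let $\Sigma$ be the signed
sum of the corresponding increments of $E$. On the blocks contained in one interval the $\chi$ terms
telescope. At most $2m$ other blocks meet the intervals. Each of these contributes a factor at most
$C$ to the conditional exponential moment, by H\"older's inequality, since $\beta b\to0$. Conditioning
block by block,
$$
\E\,\e^{\beta\Sigma}\le\exp\bigl\{Cm+C\beta nL^{-19/18}\bigr\}.
$$
There are at most $2^m\binom nm^2$ signed collections of $m$ intervals. With $u:=2\e^{C-\beta h}$ we get
$$
\E\,\e^{\beta\Osc_h(E_i)}\le(1+\sqrt u)^{2n}\exp\{C\beta nL^{-19/18}\}.
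$$
Since $\beta h=L^{1/18}$, the number $u$ is smaller than every power of $1/L$, and Jensen's inequality
gives \eqref{E:site}. A walk gives at most $|\pi|+1$ intervals, so the same argument with
\eqref{E:walks} gives \eqref{E:path}.
\end{proof}

\subsection{Derivation of the upper bound}
Let $V_k$ be the supremum of $\sigma\pair\eta W-(L-2h)|\eta|$ over itineraries of $k$ tokens on $[0,n]$.
By Brownian scaling,
$$
n^{-1}\E V_k\longrightarrow\sigma^2\Gamma_k/(L-2h).
$$
Expanding by the Cauchy--Binet formula, a $k\times k$ minor of $R_n$ is a signed sum over trajectories.
By \eqref{E:osc}, the term of a trajectory with $m$ hops has absolute value at most
$$
(1+K\epsilon)^{dn}(K\epsilon)^m\e^{\pair\eta S}\le
(1+K\epsilon)^{dn}(K\e^{-h})^m\exp\Bigl\{V_k+\sum_i\Osc_h(E_i)+hd\Bigr\}.
$$
A trajectory is determined by its initial set and its hops, and there are at most $Kdn$ possible hops.
The sum of $(K\e^{-h})^m$ is thus at most $(1+K\e^{-h})^{Kdn}$. Taking logarithms and expectations, and
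letting $n\to\infty$,
$$
\Lambda_k\le\frac{\sigma^2\Gamma_k}{L-2h}+CdL^{-19/18}.
$$
As $\Gamma_k\le Cd$, this is the first bound in \eqref{E:upper}.

Let $\mathsf A(i,j)$ be the indicator of $j\to i$. The entries of $G_t$ and of $G_t^{-1}$ are bounded in
absolute value by those of $\sum_{s\ge0}(K\epsilon)^s(I+\mathsf A)^s$. So each entry of $R_n$ is bounded by
$$
\sum_\pi(K\epsilon)^{|\pi|}\e^{\pair\pi S}\le
\exp\Bigl\{V_1+\sup_\pi\bigl(\pair\pi E-h|\pi|\bigr)\Bigr\}\sum_\pi(K\e^{-h})^{|\pi|}.
$$
By \eqref{E:walks}, \eqref{E:path} and Lemma \ref{L:one}, $\ell_1\le\gamma_1+o(1)$. The inverse transpose of
$R_n$ grows at rate $-\lambda_d$, and obeys the same bound with $-S$ and the reversed network. This gives
$-\ell_d\le-\gamma_d+o(1)$.

\subsection{Derivation of the lower bound}
Put $p':=p\sigma^2/L$ and take $n\ge L^2/\sigma^2$. For a point $q=(t,i)$ we write $x_q,\xi_q,X_q$. We call
$q$ \emph{interior} if $1\le t\le n-1$. Let $\bar X_q$ be $X_q$ rounded down to a multiple of $L^{-2}$, with
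partial sums $\bar S$. Let $\mathcal G$ be generated by the $A_t$ and the $\bar X_q$, for $1\le t\le n$.

Choose, as a function of $\bar X$, a scheduled trajectory $\eta$ that maximises
$$
\pair\eta{\bar S}-(L+h)m-p'n\#\eta .
$$
Let $I_0,\dots,I_n$ be its sets, of size $k=\#\eta$, and let $P:=\det R_n[I_n,I_0]$. Then
\begin{equation}\label{E:CB}
P=\sum_{J}\ \prod_{t=1}^n\Bigl(\det G_t[J_t,J_{t-1}]\prod_{i\in J_t}\xi_t(i)\Bigr),
\end{equation}
where $J$ runs over sequences of $k$-sets with $J_0=I_0$ and $J_n=I_n$. For a set $Q$ of interior points,
called \emph{checkpoints}, let $P_Q$ be the part of this sum in which $J$ has the same occupation as $\eta$
at every point of $Q$.

\begin{Claim}\label{C:check}
Suppose that
\begin{enumerate}
\item[(Q1)] for each hop $j\to i$ of $\eta$, at step $t$, the set $Q$ contains all interior points of
$\{t-1,t\}\times\{i,j\}$;
\item[(Q2)] each run $\{s+1,\dots,t\}\times\{i\}$ of interior points that avoids $Q$ has $t-s\le L^2$ and
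$|S_i(t)-S_i(s)|\le L/4$.
\end{enumerate}
Then $\log|P_Q|\ge\pair\eta S-(L+\log K)m-2\epsilon^{1/3}dn$.
\end{Claim}

The claim is deterministic, and is proved in section \ref{sec:claim}. We first construct a small
$\mathcal G$-measurable set $Q$ to which it applies, and then compare $P$ with $P_Q$.

At each site, go through the interior times in order. Place a checkpoint at $t$ if $t$ is a multiple of
$\lfloor L^2\rfloor$, or if $|\bar S_i(t)-\bar S_i(s)|>L/5$ for some $s<t$ not earlier than the preceding
checkpoint. This ensures (Q2). Checkpoints of the second kind mark disjoint intervals on which $S_i$ changes
by at least $L/6$. Their number is at most
$$
\frac{15}L\Osc_{L/10}(S_i)\le\frac{15}L\bigl(\Osc_{L/20}(\sigma W_i)+\Osc_h(E_i)\bigr).
$$
Lemma \ref{L:holder} for one site, with Brownian scaling, gives $\E\Osc_{L/20}(\sigma W_i)\le Cn/L$. Adding the
points required by (Q1), we obtain
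\begin{equation}\label{E:Qsize}
\E\#Q\le4\,\E m+CdnL^{-2}.
\end{equation}

The comparison uses the principle that a polynomial is not, on logarithmic average, much smaller than its
coefficients. This goes back to Mahler \cite{Mah62}, and the device of averaging over one diagonal entry at a
time is familiar from \cite{AM93}.

For an interior point $q$, let $\mathcal H_q$ be generated by the $A_t$ and all coordinates of
$x_0,\dots,x_n$ other than $x_q$. By (A2), the conditional density of $x_q$ is a normalised product of at most
$K+2$ factors in $[1/K,K]$, and so is at most $C$. Thus $\P\{X_q\in J\mid\mathcal H_q\}\le C|J|^{1/K}$ for
intervals $J$. Let $\pi_q$ be the conditional probability, given $\mathcal H_q$, of the rounding interval in which
$X_q$ falls. For $y$ measurable with respect to $\mathcal H_q\vee\mathcal G=\mathcal H_q\vee\sigma(\bar X_q)$,
$$
\P\bigl\{|X_q-y|\le\e^{-u}\bigm|\mathcal H_q\vee\mathcal G\bigr\}\le C\e^{-u/K}/\pi_q .
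$$
Let $a,a'$ be measurable with respect to the same $\sigma$-algebra, and not both zero. If neither is zero and
$y=\log|a/a'|$, then
$$
|a+a'\xi_q|\ge\max(|a|,|a'\xi_q|)\bigl(1-\e^{-|X_q-y|}\bigr).
$$
Integrating the tail bound, we have in all cases
\begin{equation}\label{E:onestep}
\E\Bigl[\log_+\frac{\max(|a|,|a'\xi_q|)}{|a+a'\xi_q|}\Bigm|\mathcal H_q\vee\mathcal G\Bigr]
\le C\bigl(1+\log\pi_q^{-1}\bigr).
\end{equation}

Go through the interior points in a fixed order, imposing the constraint at $q$ whenever $q\in Q$. Just before $q$
is reached, the remaining part of \eqref{E:CB} has the form $a+a'\xi_q$, with $a,a'$ measurable with respect to
$\mathcal H_q\vee\mathcal G$. The constraint replaces it by $a$ or by $a'\xi_q$. The final sum $P_Q$ is nonzero by the
claim, so by backward induction all the sums are almost surely nonzero. Adding up \eqref{E:onestep},
$$
\E\log_+|P_Q/P|\le C\,\E\sum_{q\in Q}\bigl(1+\log\pi_q^{-1}\bigr).
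$$
At most $2uL^2+2$ rounding intervals meet $[-u,u]$, so
$$
\P\{\pi_q\le\e^{-u}\}\le\P\{|X_q|>u\}+(2uL^2+2)\e^{-u}\le CL^2\e^{-u/K}.
$$
Hence $\E(\log\pi_q^{-1}-C\log L)_+\le L^{-2}$ for a suitable $C$. With \eqref{E:Qsize},
$$
\E\log_+|P_Q/P|\le C\log L\,\bigl(\E m+dnL^{-2}\bigr).
$$

Combine this with Claim \ref{C:check}, using $C\log L+\log K\le h$. Rounding changes the value of any trajectory by
at most $dnL^{-2}$. Therefore, using \eqref{E:osc} and \eqref{E:site} in the last line,
\begin{align*}
\E\max_k&\bigl(\log\|\wedge^kR_n\|-p'nk\bigr)\ge\E\bigl(\log|P|-p'n\#\eta\bigr)\\
&\ge\E\max_{\text{scheduled}}\bigl(\pair\eta S-(L+h)m-p'n\#\eta\bigr)-CdnL^{-2}\log L\\
&\ge\E\max_{\text{scheduled}}\bigl(\sigma\pair\eta W-(L+2h)m-p'n\#\eta\bigr)-CdnL^{-19/18}-hd .
\end{align*}
Write $\sigma W(t)=LB(t\tau)$ with $\tau=\sigma^2/L^2$, so that $B$ is standard. Given $\delta>0$, Lemma \ref{L:mesh}
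applies once $\tau$ and $2h/L$ are at most $\tau_0$. It bounds the last expectation below by
$(\sigma^2n/L)(\Pi_F(p)-\delta d)$. Dividing by $n$ and letting $n\to\infty$,
$$
\sum_k(\ell_k-p)_+=\frac L{\sigma^2}\max_k(\Lambda_k-p'k)\ge\Pi_F(p)-\delta d-CdL^{-1/18},
$$
which proves \eqref{E:lower}.

\subsection{Proof of Claim \ref{C:check}}\label{sec:claim}
We express $P_Q$ as the determinant of a linear system in which empty sites propagate forward in time and occupied
sites propagate backward. Here \emph{occupied} and \emph{empty} refer to $\eta$.

Introduce an unknown $s_q$ at every interior point, at every occupied point of time $0$, and at every empty point of
time $n$. There are $dn$ of them. Given parameters $z_q$ at interior points, with $z_q:=0$ at times $0$ and $n$, set
$$
(y_q,u_q):=\begin{cases}(s_q,\ z_qs_q)&\text{if $q$ is empty},\\(z_qs_q,\ s_q)&\text{if $q$ is occupied}.\end{cases}
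$$
Only $u$ is used at time $0$, and only $y$ at time $n$. Let $\mathcal L_z$ be the square matrix of the map
$s\mapsto(y_t-G_tu_{t-1})_{1\le t\le n}$.

First take $z_q=\xi_q$ at empty interior points and $z_q=1/\xi_q$ at occupied ones, so that $u_t=D_ty_t$. Using
$y_1,\dots,y_{n-1}$ as unknowns and eliminating them leaves the map $(u_0,y_n)\mapsto y_n-D_n^{-1}R_nu_0$, with $u_0$
supported on $I_0$ and $y_n$ off $I_n$. Hence
$$
\pm\det\mathcal L_z=\frac{P}{\prod_{t=1}^n\prod_{i\in I_t}\xi_t(i)}
=\sum_J\ \prod_{t=1}^n\Bigl(\det G_t[J_t,J_{t-1}]\prod_{i\in I_t\triangle J_t}z_{t,i}\Bigr).
$$
The equality of the outer terms is a polynomial identity in $z$. Now reset $z_q=0$ for $q\in Q$. We obtain
\begin{equation}\label{E:PQ}
|P_Q|=\e^{\pair\eta S}\,|\det\mathcal L_z| .
\end{equation}

For a hop $j\to i$ at step $t$, (Q1) gives $y_{t,i}=u_{t-1,i}=0$. The row $(t,i)$ is then
$-\epsilon\sum_{l\ne i}A_t(i,l)u_{t-1,l}$. Divide it by $-\epsilon A_t(i,j)$, which has absolute value at least
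$\epsilon/K$. Having done this for every hop, write the resulting matrix as $\mathcal U+\mathcal E$, where $\mathcal E$
consists of the terms $-\epsilon A_tu_{t-1}$ in all the other rows. The rows of $\mathcal U$ are:
\begin{align*}
&s_{t,i}-z_{t-1,i}\,s_{t-1,i}&&\text{if $i$ is empty at $t-1$ and $t$};\\
&z_{t,i}\,s_{t,i}-s_{t-1,i}&&\text{if $i$ is occupied at $t-1$ and $t$};\\
&s_{t-1,j}+\sum_{l\ne i,j}\frac{A_t(i,l)}{A_t(i,j)}\,u_{t-1,l}&&\text{at the target of a hop $j\to i$};\\
&s_{t,j}-s_{t-1,j}&&\text{at the source of that hop}.
\end{align*}

Call $s_{t-1,j}$ and $s_{t,j}$ the \emph{source unknowns} of the hop. Both have $z=0$. We solve $\mathcal Us=f$ in three
stages. Rows of the first two kinds contain no source unknown. They determine all other unknowns, by forward recursion
along empty runs and backward recursion along occupied runs. Each recursion restarts at a checkpoint. By (Q2), any
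product of consecutive $z$'s is at most $\e^{L/4}$ in absolute value, so these unknowns and the corresponding $u_q$ are
bounded by $(L^2+1)\e^{L/4}\|f\|_\infty$.

Next consider a target row. Because $\eta$ is scheduled, no site $l\ne j$ with $l\to i$ takes part in a hop at step $t$.
If $l$ was a source at step $t-1$, then $u_{t-1,l}=0$. So the row determines $s_{t-1,j}$ from quantities already found.
Finally the source row determines $s_{t,j}$.

Thus $\mathcal U$ is triangular after reordering, with diagonal entries $\pm1$. In the $\ell^\infty$ operator norm,
$$
\|\mathcal U^{-1}\|\le CL^2\e^{L/4},\qquad\|\mathcal E\|\le C\epsilon\,\e^{L/4},\qquad
\|\mathcal U^{-1}\mathcal E\|\le\epsilon^{1/3}.
$$
Every eigenvalue of $I+\mathcal U^{-1}\mathcal E$ therefore has modulus at least $1-\epsilon^{1/3}$, and
$$
|\det\mathcal L_z|\ge(\epsilon/K)^m(1-\epsilon^{1/3})^{dn}.
$$
With \eqref{E:PQ} this proves the claim, and Theorem \ref{T:bounds}.\qed

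\section{Undirected networks}
\subsection{Proof of Theorem \ref{T:uniform}}
By Theorem \ref{T:bounds} and Lemma \ref{L:capacity}(ii), for each $p$,
\begin{equation}\label{E:legendre}
\frac1d\Bigl|\sum_k(\ell_k-p)_+-\Pi(p)\Bigr|\longrightarrow0,
\end{equation}
uniformly over undirected networks and one-way cycles. The $\ell_k$ are uniformly bounded, by \eqref{E:upper} and
Lemma \ref{L:one}.

Fix one network, and let $(\ell_k^*)$ be a subsequential limit, with partial sums $\Lambda^*_k\le\Gamma_k$. For
$p=\ell_k^*$ we have $\Lambda_k^*-pk=\Pi(p)\ge\Gamma_k-pk$. So $\Lambda_k^*=\Gamma_k$ for all $k$. It follows that
$\gamma_k$ is nonincreasing and that $\Pi(p)=\sum_k(\gamma_k-p)_+$.

Now take any sequence of models with $\epsilon\downarrow0$, and a subsequence along which the empirical laws of
$(\ell_k)$ and $(\gamma_k)$ both converge. By \eqref{E:legendre} the two limits give the same integral to $(x-p)_+$ for
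every $p$, so they coincide. Since both sequences are ordered, the left side of \eqref{E:main} is the Wasserstein distance
between the empirical laws. These are supported in a fixed interval, so it tends to $0$.\qed

\subsection{Proof of Theorem \ref{T:large}}
By Theorem \ref{T:uniform} we may replace $\ell_k$ by $\gamma_k$ in the empirical law. That law has uniformly bounded
support, and is symmetric because $\Gamma_k=\Gamma_{d-k}$. For the first assertion it therefore suffices to approximate
$\Pi(p)/d$, uniformly in $\M$, by the average over sites of a function of the ball of fixed radius. We use the fact that
packing linear programs can be approximated locally \cite{KMW06}, and include a proof of the version we need.

Given $\delta$, Lemmas \ref{L:capacity} and \ref{L:mesh} provide $T$ and $\tau=T/n$, independent of $\M$, such that
$$
\bigl|T^{-1}\E U^\tau-\Pi(p)\bigr|\le\delta d,
$$
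where $U^\tau$ is the maximum of $\pair\eta B-m-pT\#\eta$ over all trajectories of mesh $\tau$. This objective is a sum of
Gaussian weights $w_\pi$ over the paths $\pi$ of the trajectory. By integrality, $U^\tau$ is the maximum over
$x_\pi\in[0,1]$ of the concave function
$$
\Phi(x):=\sum_\pi w_\pi x_\pi-\sum_q\Bigl(\max_{\pi\ni q}|w_\pi|\Bigr)\Bigl(\sum_{\pi\ni q}x_\pi-1\Bigr)_+ ,
$$
since reducing a path through an overloaded point never decreases $\Phi$.

There are at most $C'd$ paths, where $C'$ depends also on $T$ and $n$. Let $\nabla$ be the supergradient obtained by giving
$(\cdot)_+$ derivative $0$ at $0$. Then $Y:=\sup_x\|\nabla(x)\|_2^2$ has $\E Y\le C'd$. Start at $x^0=0$, and let $x^{s+1}$
be the projection of $x^s+N^{-1/2}\nabla(x^s)$ on the cube. For a maximiser $x^*$,
$$
\|x^{s+1}-x^*\|_2^2\le\|x^s-x^*\|_2^2-2N^{-1/2}\bigl(U^\tau-\Phi(x^s)\bigr)+Y/N .
$$
Summing, $N^{-1}\sum_{s<N}\E\Phi(x^s)$ is within $C'd/\sqrt N$ of $\E U^\tau$. Each $x^s_\pi$ is an isomorphism-invariant
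function of the network and of $B$ within a bounded distance of $\pi$. So $d^{-1}\E\Phi(x^s)$ is an average of the required
form.

Boxes and tori both converge locally to $\Z^r$. The function $\Pi$ is nonnegative, and superadditive over disjoint
subnetworks. A box of even side can be partitioned into adjacent pairs, and a pair has $\Pi(0)=\Gamma_1=1/2$ by section
\ref{sec:exact}. Hence $\int x_+\,\dd\nu_r\ge1/4$.

Let $\gamma^*$ be the supremum of $\gamma_1$ over all boxes in dimension $r$. If $p<\gamma^*$ then some box has $\Pi(p)>0$,
and tiling gives $\int(x-p)_+\,\dd\nu_r>0$. Thus $\gamma^*$ is the largest point of the support of $\nu_r$. Weak convergence
gives $\liminf\ell_1\ge\gamma^*$, and for boxes \eqref{E:upper} gives $\limsup\ell_1\le\gamma^*$. The same reasoning applies
to $\ell_d$. It remains to show that $\gamma_1\le\gamma^*$ on a torus.

Let $V_x$ be the supremum of $\pair\eta B-|\eta|$ for one token going from $0$ to $x$ in $\Z^r$ in time $T$. Restricting to a
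large box and alternating with the reversed journey gives $\E V_x\le T\gamma^*$. Lemma \ref{L:one}, rescaled to cost $1/2$
per move, gives $\E V_x\le CT-|x|_1/2$ for $T\ge1$. By \eqref{E:conc} with $s=T^{-1/2}$,
$$
\E\sup_xV_x\le s^{-1}\log\sum_x\e^{s\E V_x+s^2T/2}\le T\gamma^*+O(\sqrt T\log T).
$$
Itineraries of one token on the torus lift to $\Z^r$. Lifting can only increase the variance of
$\pair\eta B-\pair{\eta'}B$, which is twice the time during which the two tokens are apart. By the Sudakov--Fernique
inequality for processes with equal means \cite[Theorem 2.2.3]{AT07}, the expected optimum from a fixed site of the torus is
at most $\E\sup_xV_x$. Let $T\to\infty$.\qed

\section{The one-way cycle}
\subsection{Evaluation of the constants}\label{sec:exact}
We compute $\Gamma_k$, for $1\le k\le d-1$, from a diffusion with an explicit stationary law. It is the $k$-path version of
the periodic O'Connell--Yor polymer \cite{OY01}; for one path the stationary law may be found in \cite{CGS24}. The term
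$-k^2/d$ in our answer parallels a term in Kardar's replica formula for continuum polymers \cite{Kar87}. For recent work on
non-crossing polymers see \cite{DL26,MSK26}.

Orient the cycle by $i+1\to i$. Consider vectors $v_i\in\R^k$, with $v_{i+d}=(-1)^{k-1}v_i$, that obey the Stratonovich
equations
$$
\dd v_i=\epsilon v_{i+1}\,\dd t+v_i\circ\dd B_i .
$$
For a $k$-set $I\subset\{1,\dots,d\}$ let $P_I:=\det(v_i)_{i\in I}$. The choice of sign ensures that
$$
\dd P_I=\epsilon\sum_JP_J\,\dd t+P_I\circ\sum_{i\in I}\dd B_i,
$$
where $J$ runs over the sets from which $I$ is reached by one move. The fundamental solution $Z_t$ of this system has positive
entries, which have a common growth rate $\Theta(L)$. After Brownian scaling,
$$
Z_{TL^2}(I,J)=\sum_m(\epsilon L^2)^m\sum\int_{0<t_1<\dots<t_m<T}\e^{L\pair\eta B}\,\dd t_1\cdots\dd t_m ,
$$
where the inner sum is over the at most $d^m$ sequences of $m$ moves from $J$ to $I$.

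For $0<\delta<1$ the logarithm of this is at most
$L\sup_\eta(\pair\eta B-(1-\delta)|\eta|)+dTL^2\epsilon^\delta$, so $\limsup L\Theta(L)\le\Gamma_k/(1-\delta)$. Conversely,
supermultiplicativity gives $TL^2\Theta(L)\ge\E\log Z_{TL^2}(I,I)$. Any itinerary can be made to start and end at $I$ with at
most $2d^2$ extra moves. Laplace's method and Fatou's lemma, with the term $m=0$ as minorant, now give
$\liminf L\Theta(L)\ge\Gamma_k-2d^2/T$. Therefore
\begin{equation}\label{E:theta}
L\,\Theta(L)\longrightarrow\Gamma_k .
\end{equation}

Modulo $GL_k$, the vectors define a smooth, non-explosive diffusion on the positive Grassmannian $\{P_I>0\text{ for all }I\}$.
Its generator is $\epsilon\mathcal V+\frac12\sum_j\mathcal T_j^2$, where $\mathcal V$ is the vector field $\dot v_i=v_{i+1}$ and
$\mathcal T_j$ generates the scaling of $v_j$. Let $P_i:=\det(v_i,\dots,v_{i+k-1})$. Define $d$-periodic coefficients by
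\begin{equation}\label{E:rec}
v_{i+k}=\alpha_iv_{i+k-1}-\alpha'_iv_{i+k-2}+(\text{a combination of }v_i,\dots,v_{i+k-3}),
\end{equation}
with $\alpha'_i=0$ if $k=1$. Then $\mathcal VP_i=\alpha_iP_i$. Put $\Psi:=\sum_{i=1}^d\alpha_i$. Let $\omega$ be Lebesgue measure
divided by $\prod_{i=1}^dP_i$, in the chart where $(v_1,\dots,v_k)$ is the identity.

The function $\Psi$ is the Marsh--Rietsch superpotential, and we use the following known description \cite{MR20,Sco06}. There are
global coordinates $t_{ab}\in(0,\infty)$, for $1\le a\le k$ and $1\le b\le d-k$, on the positive Grassmannian, in which
\begin{equation}\label{E:ladder}
\omega=\prod\frac{\dd t_{ab}}{t_{ab}},\qquad
\Psi=t_{11}+\sum\frac{t_{a+1,b}}{t_{ab}}+\sum\frac{t_{a,b+1}}{t_{ab}}+\frac1{t_{k,d-k}} .
\end{equation}

We claim that $\e^{-\epsilon\Psi}\omega$ is stationary. A linear map $M\in GL_d$ pulls $\omega$ back to
$|\det M|^k\prod_i(P_i(v)/P_i(Mv))\,\omega$. So, with respect to $\omega$, the fields $\mathcal T_j$ have divergence $0$ and
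$\mathcal V$ has divergence $-\Psi$. From \eqref{E:rec},
$$
\mathcal T_j\Psi=\alpha_{j-k}-\alpha_{j-k+1},\qquad\sum_j\mathcal T_j^2\Psi=2\Psi .
$$
Also, with the second determinant absent when $k=1$,
\begin{align*}
\mathcal V^2P_i&=\det(v_i,\dots,v_{i+k-2},v_{i+k+1})+\det(v_i,\dots,v_{i+k-3},v_{i+k-1},v_{i+k})\\
&=(\alpha_i\alpha_{i+1}-\alpha'_{i+1}+\alpha'_i)P_i .
\end{align*}
Hence $\mathcal V\Psi=\sum_i(\alpha_i\alpha_{i+1}-\alpha_i^2)=-\frac12\sum_j(\mathcal T_j\Psi)^2$. The adjoint of the generator
sends $\e^{-\epsilon\Psi}$ to
$$
\e^{-\epsilon\Psi}\Bigl(\frac{\epsilon^2}2\sum_j(\mathcal T_j\Psi)^2-\epsilon\Psi+\epsilon^2\mathcal V\Psi+\epsilon\Psi\Bigr)=0 .
$$

In the variables $y_{ab}=\log t_{ab}$, each of $y_{ab}$ and $-y_{ab}$ is the sum of the logarithms of at most $d$ terms of
\eqref{E:ladder}. Thus $\e^{\|y\|_\infty/d}\le\Psi\le2d^2\e^{2\|y\|_\infty}$. It follows that
$\mathcal Z(L):=\int\e^{-\epsilon\Psi}\omega$ is finite, and that for fixed $d$,
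\begin{equation}\label{E:volume}
\log\mathcal Z(L)=k(d-k)\log L+O(1).
\end{equation}
A probability measure annihilated by the adjoint generator of a well-posed diffusion is stationary
\cite[Theorem 4.9.17]{EK86}, so the claim is proved.

Run the diffusion in this stationary state. Then $\log P_i$ grows at rate $\Theta(L)$, and its increments are those of
$\epsilon\int\alpha_i\,\dd t$ plus a Brownian motion. Summing over $i$ and applying the ergodic theorem,
$$
d\,\Theta(L)=\epsilon\,\E\Psi=(\log\mathcal Z)'(L).
$$
Integrating in $L$, and comparing \eqref{E:theta} with \eqref{E:volume}, we find $\Gamma_k=k(d-k)/d$.

\subsection{Proof of Theorem \ref{T:cycle}}
We now have $\gamma_k=(d+1-2k)/d$. Take any sequence of models with $\epsilon\downarrow0$. If $d$ is bounded, the conclusion is
contained in Theorem \ref{T:uniform}. If $d\to\infty$, that theorem says that the nonincreasing functions
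$x\mapsto\ell_{\lceil xd\rceil}$ converge to $1-2x$ in $L^1(0,1)$. They therefore converge uniformly on compact subsets of
$(0,1)$. By \eqref{E:upper} they lie between $-1-o(1)$ and $1+o(1)$, so the convergence is uniform on $(0,1]$.\qed

\end{document}
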